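\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{program}{Program}

\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Optimal Mechanism for Private Query Answering\\ without a Data Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

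\begin{abstract}
The matrix mechanism adapts its noise to a workload of $m$ linear queries, but it must first list the cells of the domain, of which there may be exponentially many. We determine the accuracy that is possible without this list. We give a polynomial-time $(\eps,\delta)$-differentially private mechanism that evaluates the queries only on the tuples in the database. Its error is governed by a new spectral quantity, the separation bound. For every workload, in the worst case over its error-equivalent representations, this error is optimal up to logarithmic factors among mechanisms of this kind and, if one-way functions exist, among all polynomial-time mechanisms. It follows that the best polynomial-time approximation to the error of the optimal matrix mechanism, for arbitrary counting queries, has ratio $\tilde\Theta(m^{1/3})$. With data-independent noise the ratio is $\tilde\Omega(m^{1/2})$.
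\end{abstract}

\section{Introduction}

An analyst who submits a batch of queries to a differentially private server should not have to design the noise as well. Li and Miklau~\cite{LM12} proposed a mechanism that does this automatically. From the eigenvectors of a workload $\W$ it builds a set of strategy queries for the matrix mechanism~\cite{LHRMM}, and its error does not depend on how the workload is represented. Later work confirmed that the matrix mechanism is the right target. Its least error is proportional to a factorization norm $\gamma(\W)$, and on large databases no private mechanism does much better~\cite{NTZ,ENU}.

These results begin from a \emph{data vector}, with one count for each class of tuples that the workload can tell apart. For $m$ arbitrary predicates there can be $2^m$ such cells, and it is NP-hard even to decide whether a given cell contains a possible tuple. The scalable matrix mechanisms~\cite{HDMM,RP,QS} therefore require products of one-attribute queries, or queries that each touch a few attributes.

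For arbitrary predicates, the general tool is still independent Gaussian noise on every answer. Even when calibrated to the exact sensitivity, it can have $\sqrt m$ times the optimal error. Ullman~\cite{Ull} showed that no efficient mechanism improves much on its worst case. That theorem leaves open the question that matters for an adaptive mechanism: if a workload \emph{can} be answered accurately, how much of that accuracy can be obtained in polynomial time?

We answer this question. Each tuple contributes a vector to the $m$ answers, namely its column of $\W$. Call a set of columns \emph{$h$-separated} if each lies at distance at least $h$ from the span of the others. The \emph{separation bound} $\Gamma(\W)$ is the largest $h$ for which some $h$-separated set has a sum whose root mean square entry is at least $h$.

Three ideas lead to a mechanism with error about $\Gamma(\W)/\eps$. First, a tuple whose column is nearly a combination of other columns in the database can be hidden by noise built from those columns. The remaining tuples can be left out. Second, a single geodesically convex program chooses both the noise covariance and the tuples to leave out. Its solution is stable on every database, so it can be used without being published. Third, the tuples it leaves out form an average of separated sets, and separated sets are exactly what an attacker can trace.

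Writing $\tilde O$ to hide factors polylogarithmic in $m$ and $1/\delta$, our results are as follows.
\begin{itemize}\itemsep 0pt
\item[--] One polynomial-time mechanism has error $\tilde O(\Gamma/\eps)$ on every workload, up to an arbitrarily small inverse-polynomial term. Here $\Gamma$ is computed from only the columns present in the database. The bound has no other dependence on the size of the database or of the domain (Thm.~\ref{thm:main}).
\item[--] For every $\W$, error $\Omega(\Gamma(\W)/\eps)$ is unavoidable on some workload that is error-equivalent to $\W$ in the sense of~\cite{LM12}. This holds unconditionally for mechanisms that evaluate queries only on the database. It holds for all polynomial-time mechanisms if one-way functions exist (Thm.~\ref{thm:every}).
\item[--] For counting workloads with $\gamma(\W)\le\gamma$, where $\gamma\ge2+\log_2m$, the least error achievable in polynomial time under that assumption is
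\[\tilde\Theta\big(\min\{\sqrt m,\ (\gamma^2m)^{1/3}\}/\eps\big).\]
Hence the best approximation ratio is $\tilde\Theta(m^{1/3})$ (Cor.~\ref{cor:rate} and Thm.~\ref{thm:count}). A mechanism with data-independent noise, which includes every matrix mechanism, has ratio $\tilde\Omega(\sqrt m)$ if it runs in polynomial time (Prop.~\ref{prop:indep}).
\end{itemize}

The lower bounds apply to general-purpose mechanisms, which must accept a workload in whatever form it is given. They do not prevent better accuracy on a workload whose structure is visible.

Sec.~\ref{sec:back} gives definitions. Sec.~\ref{sec:alg} presents and analyzes the algorithm, and Sec.~\ref{sec:lower} proves the lower bounds. Related work and conclusions follow in Sec.~\ref{sec:related} and Sec.~\ref{sec:conc}.

\section{Background}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_C=\sqrt{u^TCu}$. For a nonempty set $J\subseteq[m]$, let $|u|_J=(\frac1{|J|}\sum_{i\in J}u_i^2)^{1/2}$. Logarithms are natural unless marked otherwise.

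\subsection{Data Model, Workloads, and Mechanisms}

A database $D$ is a finite multiset of tuples from a finite domain.

\begin{definition}[Workload]
A workload of $m$ linear queries assigns to each tuple $t$ a vector $w(t)\in\mathbb R^m$ with $\|w(t)\|\le\sqrt m$. Its answer is $w(D)=\sum_{t\in D}w(t)$. The vectors $w(t)$ are the columns of the workload matrix $\W$, and $\W_D$ consists of the columns with $t\in D$. A \emph{counting} workload has entries in $\{0,1\}$.
\end{definition}

The \emph{error} of a mechanism with output $\hat y$ on $D$ is $(\frac1m\E\|\hat y-w(D)\|^2)^{1/2}$.

\begin{definition}[Cell-free and efficient mechanisms]
A mechanism is \emph{cell-free} if its only input, apart from parameters, is the multiset $\{w(t):t\in D\}$. It is \emph{efficient} if it receives $D$ and a Boolean circuit for $w$, and runs in time polynomial in the size of these inputs, $1/\eps$ and $\log(1/\delta)$.
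\end{definition}

We describe our algorithm in real arithmetic, with exact Gaussian samples.

\subsection{Differential Privacy and Gaussian Noise}

Two databases are neighbors if one is obtained by adding a tuple to the other. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$.

\begin{definition}[Differential privacy~\cite{DKMMN,DMNS}]
A mechanism $\mathcal K$ is $(\eps,\delta)$-differentially private for a workload if $\Pr[\mathcal K(D)\in Y]\le e^\eps\Pr[\mathcal K(D')\in Y]+\delta$ for all neighbors $D,D'$ and all events $Y$.
\end{definition}

Our noise covariance will depend on the data, so we need a distance between covariances. For positive definite $\Sigma,\Sigma'$, write $\Sigma'=\Sigma^{1/2}e^{E}\Sigma^{1/2}$ with $E$ symmetric, and put $d(\Sigma,\Sigma')=\|E\|_F$. This is the usual affine-invariant metric~\cite{Bha}. It satisfies $e^{-d}\Sigma\preceq\Sigma'\preceq e^{d}\Sigma$.

\begin{proposition}\label{prop:geom}
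For symmetric matrices $H$ and $E$,
\[\|H+E\|_F^2\ \le\ \|\log(e^{H/2}e^Ee^{H/2})\|_F^2\ \le\ \|H+E\|_F^2+\|H\|_F\|E\|_F^2 .\]
\end{proposition}

The first inequality is the exponential metric increasing property~\cite[Ch.~6]{Bha}. The second is the trigonometric distance bound of~\cite{ZS}, since the metric has sectional curvatures in $[-1,0]$ and $x\coth x\le1+x$. We use the second only for the running time. The next fact is also standard.

\begin{proposition}\label{prop:gauss}
There is a constant $c_0>0$ such that releasing a sample of $N(\mu_D,C_D)$ is $(\eps,\delta)$-differentially private whenever, for all neighbors $D,D'$, both $d(C_D,C_{D'})$ and $\|\mu_D-\mu_{D'}\|_{C_{D'}^{-1}}$ are at most $a=c_0\eps/\log(2/\delta)$.
\end{proposition}

\begin{proof}
After an affine map the two laws are $N(b,\mathrm{diag}(e^{x_i}))$ and $N(0,\I)$, with $\|b\|,\|x\|\le a$. For independent standard normals $\xi_i$, the privacy loss is distributed as
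\[\tfrac12\|b\|^2+\tfrac12\sum_i(e^{x_i}-1-x_i)+\sum_ib_ie^{x_i/2}\xi_i+\tfrac12\sum_i(e^{x_i}-1)(\xi_i^2-1).\]
The first two terms are $O(a^2)$. By Gaussian and Bernstein tail bounds, the last two are $O(a\log(2/\delta))$ with probability at least $1-\delta$.
\end{proof}

\subsection{Optimal Error for the Matrix Mechanism}

Given a factorization $\W=\R\A$, the matrix mechanism answers the strategy $\A$ with independent Gaussian noise and multiplies the result by $\R$. Let $\|\A\|_{1\to2}$ be the largest column norm of $\A$. With the calibration of~\cite{LM12}, the least error is $\gamma(\W)\sqrt{2\log(2/\delta)}/\eps$, where
\[\gamma(\W)=\min_{\W=\R\A}\|\R\|_F\,\|\A\|_{1\to2}/\sqrt m .\]
For orthogonal $\Q$, the workloads $\W$ and $\Q\W$ are called \emph{error-equivalent}. They have the same $\gamma$. Reordering columns, repeating them, or adding zero columns also leaves $\gamma$ unchanged.

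\begin{proposition}[Singular value bound~\cite{LM13}]\label{prop:svd}
The singular values of a matrix formed from any $k$ columns of $\W$ sum to at most $\gamma(\W)\sqrt{mk}$.
\end{proposition}

\begin{problem}[Query answering without a data vector]
Find the least error that a cell-free or efficient mechanism can guarantee on the workloads error-equivalent to $\W$, and compare it with $\gamma(\W)/\eps$.
\end{problem}

\section{An Algorithm for Selecting a Strategy from the Data}\label{sec:alg}

We first define the quantity that will govern the error. We then describe a program for weighting tuples, build the mechanism on it, and analyze the result.

\subsection{The Separation Bound}

\begin{definition}[Separation bound]
For a nonempty set $S$ of columns, let $\sep(S)$ be the least distance from a member of $S$ to the span of the other members. Define
\[\Gamma_J(\W)=\max_S\ \min\Big\{\sep(S),\ \Big|\sum_{w\in S}w\Big|_J\Big\},\qquad \Gamma(\W)=\Gamma_{[m]}(\W).\]
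Both are zero if there are no columns.
\end{definition}

The main case is $J=[m]$, and singletons $J$ will give guarantees for individual queries. Error-equivalent workloads have the same $\Gamma$. Passing to a subset of $S$ cannot decrease $\sep(S)$, and $\Gamma_J\le\sqrt m$ always holds.

\begin{example}
If the distinct columns of a counting workload have disjoint supports, then $\Gamma\le1$, although the sensitivity can be $\sqrt m$.

Now take the cumulative distribution (CDF) workload on $m$ ordered cells, for which $\gamma=O(\log m)$. A set of $k$ evenly spaced columns has separation $\Theta(\sqrt{m/k})$, and its sum has root mean square entry $\Theta(k)$. So $\Gamma=\Omega(m^{1/3})$. This workload was the exception in the experiments of~\cite{LM12}. The next proposition shows that it is extremal here, up to a logarithm.
\end{example}

\begin{proposition}\label{prop:compare}
Every workload has $\Gamma(\W)\le m^{1/3}\gamma(\W)$. For a counting workload and any $J$,
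\[\Gamma_J(\W)\le(\gamma(\W)^2m)^{1/3}\qquad\text{and}\qquad\Gamma_J(\W)=O\big(m^{\nu/(2\nu+1)}\big),\]
where $\nu$ is the VC dimension of the columns, viewed as subsets of $[m]$.
\end{proposition}

\begin{proof}
Let $S$ have $k$ columns and separation $h>0$, and let $\sigma_1,\dots,\sigma_k$ be its singular values. The diagonal entries of its inverse Gram matrix are the inverse squared distances from each column to the span of the others. So $\sum_i\sigma_i^{-2}\le k/h^2$, and the power mean inequality gives $\sum_i\sigma_i\ge kh$. By Prop.~\ref{prop:svd}, $h^2k\le\gamma^2m$.

The same proposition gives $|w|_{[m]}\le\gamma$ for each column. Hence $\min\{h,|\sum_Sw|_{[m]}\}^3\le h^2\cdot k\gamma\le\gamma^3m$. For a counting workload $|\sum_Sw|_J\le k$, and $\min\{h,k\}^3\le h^2k\le\gamma^2m$.

Finally, two members of $S$ differ in at least $h^2$ coordinates. Haussler's packing bound~\cite{Hau} gives $k\le e(\nu+1)(2em/h^2)^\nu$, and $\min\{h,k\}^{2\nu+1}\le h^{2\nu}k$.
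\end{proof}

\subsection{Weighting the Tuples}

Fix a resolution $\eta\in(0,1]$ and a small absolute constant $c>0$, and set
\[L=2\log_2(4m/\eta),\qquad \tau=\frac{c\,\eps}{\sqrt L\,\log(2/\delta)}\le\frac1{21}.\]
Fix also a scale $r\ge\eta$. Let $w_1,\dots,w_N$ be the nonzero columns of the tuples in $D$, with repetitions, and let $a_j=w_j/r$.

A positive definite matrix $\Sigma$ describes an ellipsoid, and $\lambda_j(\Sigma)=\log(a_j^T\Sigma^{-1}a_j)$ is positive when $a_j$ lies outside it. We charge for such tuples through
\[\theta(\lambda)=\min\{1,\max\{0,\lambda\}\},\qquad\rho(\lambda)=\int_{-\infty}^\lambda\theta(x)\,dx .\]
The charge grows only logarithmically with the length of $a_j$. This limits the influence of any one tuple.

\begin{problem}[Tuple weighting]\label{prob:weight}
Over positive definite $m\times m$ matrices, minimize
\[F_D(\Sigma)=\tfrac12\|\log\Sigma\|_F^2+\tau\sum_{j=1}^N\rho(\lambda_j(\Sigma)).\]
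\end{problem}

For a given $\Sigma$, write $\theta_j=\theta(\lambda_j(\Sigma))$, and let $v_j$ be the unit vector in the direction of $\Sigma^{-1/2}a_j$. Define
\[\mu_D(\Sigma)=\sum_j(1-\theta_j^2)\,a_j,\qquad \nabla(\Sigma)=\log\Sigma-\tau\sum_j\theta_jv_jv_j^T .\]
The vector $\mu_D(\Sigma)$ is the scaled answer, with the tuples outside the ellipsoid discounted. The derivative of $F_D(\Sigma^{1/2}e^{xE}\Sigma^{1/2})$ at $x=0$ is $\ip{\nabla(\Sigma)}E$.

\begin{lemma}\label{lem:growth}
Let $\Sigma'=\Sigma^{1/2}e^E\Sigma^{1/2}$ and $\Delta_j=\theta(\lambda_j(\Sigma'))-\theta(\lambda_j(\Sigma))$. Then $|\lambda_j(\Sigma')-\lambda_j(\Sigma)|\le\|E\|_F$, and
\[F_D(\Sigma')\ge F_D(\Sigma)+\ip{\nabla(\Sigma)}E+\tfrac12\|E\|_F^2+\tfrac\tau2\sum_j\Delta_j^2 .\]
\end{lemma}

\begin{proof}
We have $\lambda_j(\Sigma')-\lambda_j(\Sigma)=\log(v_j^Te^{-E}v_j)$. This is at most $\|E\|_F$ in absolute value, and at least $-v_j^TEv_j$ by Jensen's inequality. Since $\rho$ is convex with a $1$-Lipschitz derivative,
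\[\rho(\lambda')\ge\rho(\lambda)+\theta(\lambda)(\lambda'-\lambda)+\tfrac12(\theta(\lambda')-\theta(\lambda))^2 .\]
As $\theta_j\ge0$, the $j$th value of $\rho$ increases by at least $-\theta_jv_j^TEv_j+\Delta_j^2/2$. By Prop.~\ref{prop:geom}, the first term of $F_D$ increases by at least $\ip{\log\Sigma}E+\frac12\|E\|_F^2$.
\end{proof}

The sublevel sets of $F_D$ are compact, so a minimizer exists. It satisfies $\nabla=0$, and it is unique by Lemma~\ref{lem:growth}. We denote it by $\Sigma_D$.

\begin{lemma}\label{lem:opt}
At $\Sigma=\Sigma_D$,
\[\I\preceq\Sigma\preceq\I+\tau\sum_j\theta_ja_ja_j^T,\qquad \tau\sum_j\theta_jv_jv_j^T\preceq L\,\I .\]
\end{lemma}

\begin{proof}
From $\nabla=0$ we get $\log\Sigma=\tau\sum_j\theta_jv_jv_j^T\succeq0$. Multiplying on both sides by $\Sigma^{1/2}$, and using $\lambda_j>0$ whenever $\theta_j>0$,
\begin{equation}\label{eq:fixed}
\Sigma\log\Sigma=\tau\sum_j\theta_je^{-\lambda_j}a_ja_j^T\preceq\tau\sum_j\theta_ja_ja_j^T .
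\end{equation}
The first claim follows because $x\le1+x\log x$. Let $\sigma$ be the largest eigenvalue of $\Sigma$. Taking traces gives $\tau\sum_j\theta_j\le m\log\sigma$, so \eqref{eq:fixed} gives $\sigma\log\sigma\le(m/r^2)\,m\log\sigma$. Thus $\sigma\le\max\{1,m^2/r^2\}\le e^L$, which is the second claim.
\end{proof}

By \eqref{eq:fixed}, the axes of $\Sigma_D$ are the eigenvectors of a weighted second moment matrix of the columns in the database. They play the part that the eigen-queries play in~\cite{LM12}, but they are never released.

\subsection{The Tuple-Design Algorithm}

A large scale $r$ adds too much noise, and a small one discounts too many tuples. The algorithm runs all scales and combines them by a form of Lepski's method~\cite{Lep}. Let $\clip_J(u,R)=u\min\{1,R/|u|_J\}$.

\begin{program}[The Tuple-Design algorithm]\label{prog:main}
The input is the multiset $\{w(t):t\in D\}$. Let $r_\ell=2^{2-\ell}\sqrt m$ and $R_\ell=20L^{3/2}r_\ell/\tau$, and let $K$ be the largest index with $r_K\ge\eta$.
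\begin{enumerate}\itemsep 0pt
\item For $\ell=0,\dots,K$, solve Problem~\ref{prob:weight} at scale $r_\ell$ to within $\tau^2/2$ of the minimum value. Call the result $\tilde\Sigma_\ell$, and let $\tilde\mu_\ell=\mu_D(\tilde\Sigma_\ell)$.
\item Independently for each $\ell$, draw $y_\ell=r_\ell\cdot N\big(\tilde\mu_\ell,\ (L/\tau^2)\tilde\Sigma_\ell\big)$.
\item To answer the queries in $J$, return the coordinates in $J$ of
\[\hat y=y_0+\sum_{\ell=1}^K\clip_J(y_\ell-y_{\ell-1},\,3R_\ell).\]
\end{enumerate}
\end{program}

Note that $K+1\le L$. Step 3 does not read the data, so it may be repeated for any number of sets $J$.

\begin{theorem}\label{thm:main}
Program~\ref{prog:main} is cell-free and $(\eps,\delta)$-differentially private for every workload. It runs in time polynomial in $m$, $|D|$ and $\log\frac1{\eps\delta\eta}$. For every database $D$ and every $J$,
\[\big(\E\,|\hat y-w(D)|_J^2\big)^{1/2}=O\Big(\frac{\log^2(4m/\eta)\,\log(2/\delta)}{\eps}\Big)\cdot\big(\Gamma_J(\W_D)+\eta\big).\]
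The same bound holds for $|\hat y-w(D)|_J$ with probability at least $1-m^{-2}$.
\end{theorem}

\subsection{Analysis of the Tuple-Design Algorithm}

We prove the parts of Thm.~\ref{thm:main} in turn.

\subsubsection*{Privacy}

Fix a scale. Say that $\Sigma'$ is \emph{close to} $\Sigma_D$ if $d(\Sigma_D,\Sigma')\le\tau$ and $\sum_{j=1}^N\Delta_j^2\le\tau$, with $\Delta_j$ as in Lemma~\ref{lem:growth}. By that lemma, the matrix computed in Step 1 is close to $\Sigma_D$.

\begin{lemma}\label{lem:close}
If $\Sigma'$ is close to $\Sigma=\Sigma_D$, then $\|\mu_D(\Sigma)-\mu_D(\Sigma')\|_{\Sigma^{-1}}\le9\sqrt L$.
\end{lemma}

\begin{proof}
We have
\[\Sigma^{-1/2}\big(\mu_D(\Sigma)-\mu_D(\Sigma')\big)=\sum_j(2\theta_j\Delta_j+\Delta_j^2)\,e^{\lambda_j/2}v_j .\]
If $\Delta_j\ne0$, then one of $\lambda_j(\Sigma),\lambda_j(\Sigma')$ is below $1$, so $e^{\lambda_j/2}\le e$. By Lemma~\ref{lem:opt}, the matrix with columns $\theta_jv_j$ has operator norm at most $\sqrt{L/\tau}$. The sum therefore has norm at most $2e\sqrt{L/\tau}\cdot\sqrt\tau+e\tau\le9\sqrt L$.
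\end{proof}

\begin{lemma}\label{lem:stable}
Let $D'$ be $D$ with one more tuple, and let $\Sigma=\Sigma_D$ and $\Sigma'=\Sigma_{D'}$. Then $d(\Sigma,\Sigma')\le\tau$ and $\|\mu_D(\Sigma)-\mu_{D'}(\Sigma')\|_{\Sigma^{-1}}\le12\sqrt L$.
\end{lemma}

\begin{proof}
Let $a_0$ be the new scaled column, which we may assume is nonzero, and let $d=d(\Sigma,\Sigma')$. Apply Lemma~\ref{lem:growth} to $F_D$ at $\Sigma$ and to $F_{D'}$ at $\Sigma'$, and add the two inequalities:
\[d^2+\tau\sum_{j=1}^N\Delta_j^2\le\tau\big(\rho(\lambda_0(\Sigma))-\rho(\lambda_0(\Sigma'))\big)\le\tau d .\]
So $\Sigma'$ is close to $\Sigma$, and Lemma~\ref{lem:close} bounds the change due to the old tuples. The new tuple contributes only if $\lambda_0(\Sigma')<1$, and then $\|a_0\|_{\Sigma^{-1}}\le e$.
\end{proof}

The matrices computed for $D$ and $D'$ are thus within distance $3\tau$ of each other. Their centers differ by at most $e^{1/2}(9+12+9)\sqrt L\le50\sqrt L$, in the norm defined by the inverse of either matrix. The vector $(y_0,\dots,y_K)$ is Gaussian with block-diagonal covariance, and squared distances add over the blocks. Both quantities in Prop.~\ref{prop:gauss} are therefore at most $50\tau\sqrt L$. Taking $c\le c_0/50$ proves privacy.

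\subsubsection*{Error}

The link to the separation bound is a rounding lemma, proved by volume sampling. It is used only in the analysis.

\begin{lemma}\label{lem:round}
Let $v_j$ be unit vectors and $z_j\ge0$ be weights with $\sum_jz_jv_jv_j^T\preceq\I$. There is a random set $S$ of indices with $z_j>0$ such that $\Pr[j\in S]\ge z_j/4$ for all $j$, and each $v_j$ with $j\in S$ has distance at least $1/2$ from the span of the others.
\end{lemma}

\begin{proof}
For a set $T$, let $\omega(T)$ be $\prod_{j\in T}z_j$ times the Gram determinant of $(v_j)_{j\in T}$. By the Cauchy--Binet formula, $\sum_T\omega(T)=\det M$, where $M=\I+\sum_jz_jv_jv_j^T$. Draw $T$ with probability $\omega(T)/\det M$. Then
\[\Pr[j\in T]=z_j\,\partial_{z_j}\log\det M=z_j\,v_j^TM^{-1}v_j\ge z_j/2 .\]
For $j\in T$, let $h_j$ be the distance from $v_j$ to the span of the other vectors in $T$. Since $\omega(T)=z_jh_j^2\,\omega(T\setminus\{j\})$, we have $\Pr[j\in T,\ h_j<1/2]\le z_j/4$. Take $S=\{j\in T:h_j\ge1/2\}$.
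\end{proof}

\begin{lemma}\label{lem:scale}
Suppose $r_\ell>2\Gamma_J(\W_D)$, and let $B_\ell=5Lr_\ell/\tau$. Then $|\E y_\ell-w(D)|_J\le B_\ell$ and $\E|y_\ell-\E y_\ell|_J^2\le B_\ell^2$.
\end{lemma}

\begin{proof}
Write $r=r_\ell$ and $\Sigma=\Sigma_D$. By Lemma~\ref{lem:opt}, we may apply Lemma~\ref{lem:round} with $z_j=\tau\theta_j/L$. Let $p_j=\Pr[j\in S]\ge\tau\theta_j/(4L)$.

For $j\in S$ we have $w_j=re^{\lambda_j/2}\Sigma^{1/2}v_j$, with $\lambda_j>0$ and $\Sigma\succeq\I$. So the columns indexed by any nonempty subset of $S$ have separation at least $r/2>\Gamma_J(\W_D)$. By the definition of $\Gamma_J$, their sum has $|\cdot|_J$ at most $r/2$. It follows that
\begin{equation}\label{eq:signs}
\Big|\sum_{j\in S}x_ja_j\Big|_J\le1\qquad\text{whenever all }|x_j|\le1 .
\end{equation}
Writing $\sum_j\theta_j^2a_j=\E\sum_{j\in S}(\theta_j^2/p_j)a_j$, we obtain
\[|w(D)/r-\mu_D(\Sigma)|_J\le4L/\tau .\]
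Independent random signs in \eqref{eq:signs} give $\sum_{j\in S}|a_j|_J^2\le1$. Taking expectations, $\tau\sum_j\theta_j|a_j|_J^2\le4L$. By Lemma~\ref{lem:opt}, the average of $\Sigma_{ii}$ over $i\in J$ is then at most $5L$.

Since $|u_i|\le\sqrt{\Sigma_{ii}}\,\|u\|_{\Sigma^{-1}}$, Lemma~\ref{lem:close} gives $|\mu_D(\Sigma)-\tilde\mu_\ell|_J\le9\sqrt5\,L\le L/\tau$. This proves the first claim. The second follows from $\tilde\Sigma_\ell\preceq e\Sigma$, because $(L/\tau^2)\cdot5eL\le(5L/\tau)^2$.
\end{proof}

Let $\ell^*$ be the largest index up to $K$ with $r_{\ell^*}>2\Gamma_J(\W_D)$. It exists because $r_0=4\sqrt m$, and it satisfies $r_{\ell^*}\le\max\{4\Gamma_J(\W_D),2\eta\}$. For $\ell\le\ell^*$, Lemma~\ref{lem:scale} and Gaussian concentration give
\[\Pr\big[|y_\ell-w(D)|_J>(2+x)B_\ell\big]\le e^{-x^2/2}\qquad(x\ge0).\]
Let $Y_\ell=\max\{0,|y_\ell-w(D)|_J-R_\ell\}$. As $R_\ell\ge(2+2\sqrt L)B_\ell$, we have $\Pr[Y_\ell>0]\le e^{-2L}$ and $(\E Y_\ell^2)^{1/2}\le R_\ell e^{-L}$.

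For $1\le\ell\le\ell^*$, clipping changes $y_\ell-y_{\ell-1}$ by at most $Y_\ell+Y_{\ell-1}$, because $R_\ell+R_{\ell-1}=3R_\ell$. The terms with $\ell>\ell^*$ contribute at most $3R_{\ell^*}$ in total. Hence
\[|\hat y-w(D)|_J\le4R_{\ell^*}+3\sum_{\ell\le\ell^*}Y_\ell .\]
The last sum has root mean square at most $2^{K+1}e^{-L}R_{\ell^*}\le R_{\ell^*}$. It vanishes except with probability $Le^{-2L}\le m^{-2}$. Since $R_{\ell^*}=O(L^2\log(2/\delta)\,r_{\ell^*}/\eps)$, both error bounds follow.

\subsubsection*{Complexity}

Start from $\Sigma=\I$, where $F_D\le NL$, and repeat
\[\Sigma\leftarrow\Sigma^{1/2}e^{-\nabla(\Sigma)/\beta}\Sigma^{1/2},\qquad\beta=1+N+\sqrt{2NL}.\]
Along the curve $\Sigma^{1/2}e^{xE}\Sigma^{1/2}$, each $\lambda_j$ is a constant plus the cumulant generating function of a variable bounded by $\|E\|_F$. So $\rho(\lambda_j)$ has second derivative at most $(\lambda_j')^2+\lambda_j''\le\|E\|_F^2$ almost everywhere. While $F_D\le NL$ we have $\|\log\Sigma\|_F\le\sqrt{2NL}$, and Prop.~\ref{prop:geom} gives
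\[F_D(\Sigma^{1/2}e^E\Sigma^{1/2})\le F_D(\Sigma)+\ip{\nabla(\Sigma)}E+\tfrac\beta2\|E\|_F^2 .\]
Each step therefore lowers $F_D$ by at least $\|\nabla\|_F^2/(2\beta)$. Lemma~\ref{lem:growth} shows that $F_D-\min F_D\le\|\nabla\|_F^2/2$, so the gap shrinks by a factor $1-1/\beta$. Thus $O(\beta\log(NL/\tau))$ steps suffice, each with $O(Nm^2+m^3)$ arithmetic operations and a constant number of eigendecompositions. This completes the proof of Thm.~\ref{thm:main}.\qed

\subsubsection*{Approximation Rate}

Take $\eta=1/m$, and note that a nonzero counting workload has $\gamma(\W)\ge m^{-1/2}$. Combining Thm.~\ref{thm:main} with Prop.~\ref{prop:compare}, for $J=[m]$ and for each singleton, gives the following.

\begin{corollary}\label{cor:rate}
On every nonzero counting workload, the error of Program~\ref{prog:main} is $\tilde O(m^{1/3})$ times that of the optimal matrix mechanism. If Step 3 is run separately for each query, then with probability at least $1-1/m$ all answers have error
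\[\tilde O\Big(\min\big\{\sqrt m,\ (\gamma(\W)^2m)^{1/3},\ m^{\nu/(2\nu+1)}\big\}\big/\eps\Big).\]
\end{corollary}

The mechanism is not told $\gamma$ or $\nu$. For constant $\eps$, a database of $N$ tuples therefore supports about $N^3/\gamma^2$ queries, or $N^{2+1/\nu}$ queries, with error $N/10$. Independent noise supports about $N^2$.

\section{Lower Bounds}\label{sec:lower}

In this section $\delta\le\eps/m$, and $m$ is sufficiently large. For efficient mechanisms we assume one-way functions secure against polynomial-size circuits. We then also take $1/\eps$ and $\log(1/\delta)$ to be at most polynomial in $m$.

\subsection{Sealed Workloads and Tracing}

Under this assumption there are polynomial-size circuits $\Com(u;\zeta)$, for messages $u$ of any polynomial length, with two properties~\cite{HILL,Naor}. They are \emph{binding}: $\Com(u;\zeta)=\Com(u';\zeta')$ implies $u=u'$. They are \emph{hiding}: for random $\zeta$, polynomial-size circuits distinguish commitments to two given messages with advantage only $m^{-\omega(1)}$. (Fix the receiver's message in Naor's scheme.)

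Given a matrix $\W$ with polynomially many columns, round its entries toward zero to $m$ binary places, and commit to each column independently. In the \emph{sealed form} of $\W$, a tuple is a triple $(j,u,\zeta)$. Its column is $u$ if $\Com(u;\zeta)$ equals the $j$th commitment, and zero otherwise. This workload has a polynomial-size circuit. By binding, its nonzero columns are exactly those of the rounded $\W$, up to repetition.

Both of our main lower bounds use the following experiment. Let $\W$ be a random workload with distinguished columns $w_1,\dots,w_k$, and let $z_1,\dots,z_k$ be random vectors drawn jointly with it. Put
\[s=\sum_jw_j,\qquad C_j=\E\big[z_jz_j^T\ \big|\ (w_i)_{i\ne j}\big].\]
Suppose that always $\|s\|\le B$, $\|s-w_j\|\le B$ and $\|z_j\|\le Z_j$. Let $D$ contain $q=\lfloor1/\eps\rfloor$ copies of one tuple for each $w_j$. Run a mechanism on $D$, divide its output by $q$, and project onto the ball of radius $B$ to obtain $y$. Let $f=y-s$.

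\begin{lemma}\label{lem:trace}
Suppose the mechanism is $(\eps,\delta)$-differentially private for every workload that can occur. Suppose also that it is cell-free, or that it is efficient and runs on the sealed form of $\W$, with $B\ge2^{-m}$. Then
\[\sum_j\E\ip{z_j}{w_j}\le\E\Big[\Big\|\sum_jz_j\Big\|\,\|f\|\Big]+e^2\sum_j\E\big[\|f\|_{C_j}+\|w_j\|_{C_j}\big]+O\Big(\frac Bm\sum_jZ_j\Big).\]
\end{lemma}

\begin{proof}
Define $T_j(y)=|\ip{z_j}{y-s+w_j}|$ and $U_j(y)=\|y-s+w_j\|_{C_j}$. Both lie in $[0,2BZ_j]$. Let $y'$ be obtained like $y$, but after deleting the $q$ copies of the $j$th tuple.

For a cell-free mechanism, $y'-s+w_j$ is independent of $z_j$ given $(w_i)_{i\ne j}$. Jensen's inequality gives $\E T_j(y')\le\E U_j(y')$.

For an efficient mechanism, replace every commitment that is not opened by a remaining tuple with a commitment to zero. The same independence then holds. For fixed $\W$ and $z_j$, a polynomial-size circuit can run the mechanism and evaluate $(T_j-U_j)/(2BZ_j)$ to exponential accuracy. By hiding, the replacement changes $\E[T_j(y')-U_j(y')]$ by at most $m^{-\omega(1)}BZ_j$.

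For each fixed workload, group privacy makes $y$ and $y'$ $(1,e\delta/\eps)$-indistinguishable, and $\delta/\eps\le1/m$. We use this once in each direction:
\[\E T_j(y)\le e\,\E U_j(y')+O(BZ_j/m)\le e^2\,\E U_j(y)+O(BZ_j/m).\]
Finally, $\ip{z_j}{w_j}\le T_j(y)-\ip{z_j}f$ and $U_j(y)\le\|f\|_{C_j}+\|w_j\|_{C_j}$. Sum over $j$.
\end{proof}

Let $\alpha=\E\|f\|/\sqrt m$. Projection does not increase the distance to $s$, and $q\ge1/(2\eps)$. So the mechanism has error at least $\alpha/(2\eps)$ on some workload in the experiment. Rounding reduces this bound by at most $k2^{-m}/\eps$.

\subsection{Optimality for Every Workload}

\begin{theorem}\label{thm:every}
Let $\W$ be any workload.
\begin{enumerate}\itemsep 0pt
\item[(a)] A cell-free mechanism that is $(\eps,\delta)$-differentially private for all workloads error-equivalent to $\W$ has error $\Omega(\Gamma(\W)/\eps)$ on one of them, for a database of at most $m/\eps$ tuples.
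\item[(b)] Suppose $\W$ has polynomially many columns and $\Gamma(\W)\ge2^{-m/2}$. Then the same holds for efficient mechanisms on the sealed forms of these workloads.
\end{enumerate}
The mechanism may be designed with knowledge of $\W$.
\end{theorem}

\begin{proof}
Let $\Gamma=\Gamma(\W)>0$ be attained by $S$. The columns in $S$ are linearly independent, so $S$ splits into two parts of size at most $\lceil m/2\rceil$. One part has a sum of norm at least $\sqrt m\,\Gamma/2$. Let $\{w_1,\dots,w_k\}$ be a minimal subset of that part with this property, and let $s$ be its sum.

By minimality $\|s-w_j\|<\sqrt m\,\Gamma/2\le\|s\|$. Hence the numbers $\pi_j=\ip s{w_j}/\|s\|^2$ are positive, and they sum to $1$. The definition of $\Gamma$, applied to singletons, gives $\|w_j\|\le\sqrt m\,\Gamma$. So we may take $B=2\sqrt m\,\Gamma$.

Let $w_1^*,\dots,w_k^*$ be the dual basis in the span of the $w_j$. Then $\|w_j^*\|=1/h_j$, where $h_j\ge\Gamma$ is the distance from $w_j$ to the span of the others. Put $z_j=\pi_jw_j^*$ and $Z_j=\pi_j/\Gamma$, so that
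\[\sum_j\ip{z_j}{w_j}=1,\qquad\sum_jz_j=s/\|s\|^2 .\]
Now multiply $\W$ and all $z_j$ by one uniformly random orthogonal matrix, and keep the same notation. Given $(w_i)_{i\ne j}$, the vector $z_j$ is uniform on a sphere of radius $\pi_j/h_j$ in their orthogonal complement. That space has dimension $m-k+1\ge m/2$, and the projection of $w_j$ onto it has length $h_j$. Therefore
\[\|f\|_{C_j}\le\pi_j\sqrt{2/m}\;\|f\|/\Gamma,\qquad\|w_j\|_{C_j}\le\pi_j\sqrt{2/m}.\]
Lemma~\ref{lem:trace} gives $1\le(2+\sqrt2e^2)\,\alpha/\Gamma+O(m^{-1/2})$. So $\alpha\ge\Gamma/13$ for large $m$.
\end{proof}

Every workload has a submatrix of at most $m$ columns with the same $\Gamma$, so the limit on columns in (b) can always be met. The theorem may also be applied to $\W_D$. The guarantee of Thm.~\ref{thm:main} for a particular $D$ is thus matched by a lower bound that uses only the tuples of $D$.

\subsection{Counting Workloads}

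A rotated counting workload no longer has entries in $\{0,1\}$. We need a separate construction to show that Cor.~\ref{cor:rate} is tight for counting queries.

\begin{theorem}\label{thm:count}
Let $1\le G\le\sqrt m$ be an integer. Every cell-free or efficient mechanism that is $(\eps,\delta)$-differentially private for counting workloads has error $\Omega((Gm)^{1/3}/\eps)$ on some counting workload with $\gamma(\W)\le\sqrt G\,(2+\log_2m)$.
\end{theorem}

\begin{proof}
Let $b=\lfloor(m/G^2)^{1/3}\rfloor$ and $k=Gb$. Index the columns by pairs $j=(g,u)\in[G]\times[b]$. Draw the $m$ rows independently, as follows. Choose $p$ uniformly in $[0,1]$, and choose $x_1,\dots,x_G$ independently from $\mathrm{Binomial}(b,p)$. The entry in column $(g,u)$ is $1$ if $u\le x_g$, and $0$ otherwise.

Each query is a sum of $G$ prefix queries on disjoint groups of cells. Use the dyadic intervals in each group as the strategy. They form $H\le2+\log_2m$ levels. The sensitivity is $\sqrt H$, and each query is a sum of at most $GH$ intervals. So $\gamma(\W)\le H\sqrt G$.

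The row sum $X=\sum_gx_g$ is uniform on $\{0,\dots,k\}$, and
\[\Pr[x]=\frac{X!\,(k-X)!}{(k+1)!}\prod_g\binom b{x_g},\qquad\frac{\Pr[x+e_g]}{\Pr[x]}=\frac{(b-x_g)(X+1)}{(x_g+1)(k-X)}\quad(x_g<b).\]
Define the entry of $z_{(g,u)}$ in this row to be
\[x_g(k-X+1)\ \text{ if }x_g=u,\qquad-(b-x_g)(X+1)\ \text{ if }x_g=u-1,\qquad0\ \text{ otherwise}.\]
The other entries of the row determine $x$, except that they do not distinguish $x_g=u-1$ from $x_g=u$. By the ratio above, the entry of $z_{(g,u)}$ has conditional mean zero. So $C_{(g,u)}$ is diagonal. Its entries are at most $(bk)^2$, and they vanish in rows with $x_g\notin\{u-1,u\}$. Hence $\sum_jC_j\preceq2G(bk)^2\I$, and the Cauchy--Schwarz inequality gives
\[\sum_j\|f\|_{C_j}\le k^2\sqrt{2b}\,\|f\|,\qquad\sum_j\|w_j\|_{C_j}\le\sum_j\|\mathbf 1\|_{C_j}\le k^2\sqrt{2bm}.\]

In each row, the entries of all the $z_j$ add up to $X(k-X+1)-(k-X)(X+1)=2X-k$. So $\|\sum_jz_j\|\le k\sqrt m$. Each row contributes $X(k-X+1)$ to $\sum_j\ip{z_j}{w_j}$, and this has mean $k(k+2)/6$. Apply Lemma~\ref{lem:trace} with $B=k\sqrt m$ and $Z_j=bk\sqrt m$, and divide by $mk^2$:
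\[\frac16\le\frac\alpha k+e^2\sqrt{2b/m}\,(\alpha+1)+O(kb/m).\]
Here $k\ge(Gm)^{1/3}/2$, $\sqrt{b/m}\le(Gm)^{-1/3}$ and $kb\le m^{2/3}$. Thus $\alpha=\Omega((Gm)^{1/3})$.
\end{proof}

For $G=1$ the workload consists of CDF queries, and the ratio to the optimal matrix mechanism is $\tilde\Omega(m^{1/3})$. For any $\gamma\ge2+\log_2m$, the choice $G=\lfloor\min\{\sqrt m,\gamma^2/(2+\log_2m)^2\}\rfloor$ matches the upper bound $\tilde O(\min\{\sqrt m,(\gamma^2m)^{1/3}\}/\eps)$.

\subsection{Data-Independent Noise}

Finally, we show that the use of the data in strategy selection cannot be avoided.

\begin{proposition}\label{prop:indep}
Suppose an efficient $(\eps,\delta)$-differentially private mechanism returns $w(D)+\xi$, where the law of $\xi$ depends on the workload but not on $D$. Then it has error $\Omega(\sqrt m/\eps)$ on some counting workload with $\gamma(\W)\le1$.
\end{proposition}

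\begin{proof}
Seal a single uniformly random column $w\in\{0,1\}^m$, and let $z=2w-\mathbf 1$. Suppose the error is always at most $a$. Then $\|\xi\|\le10a\sqrt m$ with probability at least $0.99$.

The noise is the output on the empty database. If the commitment were to zero, $\xi$ would be independent of $z$, and $|\ip z\xi|\le10\|\xi\|$ would hold with probability at least $0.99$. By hiding, this remains true up to $o(1)$. Also $\ip zw\ge m/3$ with probability $1-o(1)$.

If $100a\sqrt m<qm/6$, the event $\ip z{\hat y}>qm/6$ has probability at least $0.97$ on $q$ copies of a tuple with column $w$. It has probability at most $0.03$ on the empty database. This contradicts group privacy.
\end{proof}

\section{Related Work}\label{sec:related}

The matrix mechanism is due to Li et al.~\cite{LHRMM}. Li and Miklau~\cite{LM12} introduced weighted eigen-queries and representation independence, and raised the question of the trade-offs in choosing a strategy from the data. Nikolov, Talwar and Zhang~\cite{NTZ} and Edmonds, Nikolov and Ullman~\cite{ENU} characterized the optimal error when all columns are known. Pairing an enclosing ellipsoid with a well-separated set of columns is an idea from~\cite{NTZ}. The separation bound differs from their bound because it also involves the \emph{sum} of those columns. Scalable constructions~\cite{HDMM,RP,QS} rely on product or marginal structure. Recent online factorization mechanisms~\cite{NTU,NT} do not need the queries in advance, but still treat each one as a vector over the domain.

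Noise shaped by an unreleased empirical covariance appears in the mean estimator of Brown et al.~\cite{BGSUZ} and in its efficient versions~\cite{BHS,KDH}. These are the closest predecessors of our algorithm. They need more samples than dimensions, and give up when more than a few points are outliers. Here the dimension $m$ may far exceed the number of tuples, and any number of tuples may be discounted. Private subspace estimation~\cite{SS,Tsf} handles high dimension under a gap in the spectrum. Other estimators adapt to the diameter of the data~\cite{HLY}, or to the variances of an anisotropic subgaussian distribution~\cite{DJYZZ}. We know of no earlier efficient mechanism for arbitrary workloads that improves polynomially on the ratio $\sqrt m$.

Problem~\ref{prob:weight} is a regularized M-estimator of scatter, and the geodesic convexity of such objectives is known~\cite{Wie}. The proof of Lemma~\ref{lem:stable} follows the stability argument for regularized minimizers~\cite{BE}. Lemma~\ref{lem:round} adapts the use of volume sampling for column selection~\cite{AB}.

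Dwork et al.~\cite{DNRRV} derived hardness of private release from traitor tracing. Ullman~\cite{Ull} obtained it from one-way functions by encrypting a fingerprinting code, and our sealed workloads follow that construction. We use binding commitments so that $\gamma$ is controlled on the entire domain. Cell-free mechanisms are the batch analogue of the natural oracles of Hardt and Ullman~\cite{HU}. The endpoints of Thm.~\ref{thm:count} correspond to known codes: $G=1$ to that of Boneh and Shaw~\cite{BS}, and $b=1$ to that of Tardos~\cite{Tar}, in the form given by the fingerprinting lemma of~\cite{BSU}. Our contributions to the lower bounds are the interpolation between these codes and the bound for each individual workload.

\section{Conclusions and Future Work}\label{sec:conc}

A mechanism can adapt to an arbitrary workload without forming a data vector. When the representation of the workload gives it no help, the achievable error is the separation bound divided by $\eps$, up to logarithmic factors. This exceeds the error of the optimal matrix mechanism by at most $\tilde O(m^{1/3})$, and CDF queries show that the exponent is exact.

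We have not optimized the constants or the logarithmic factors, and we have not evaluated the algorithm experimentally. Two theoretical questions remain. One is whether the same error is possible when queries arrive adaptively. The other is how the error falls from $\Gamma$ toward $\gamma$ when the mechanism is given a public sample of tuples.

\end{document}
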